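# Nearly Optimal Agnostic Active Learning on Every Dataset via Hilbert Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and constant-factor changes in the parameters, how many labels are needed for agnostic active learning on a given dataset. The result holds for every finite hypothesis class $\mathcal H$, every weighted pool of inputs, every bound $\eta$ on the best risk in $\mathcal H$, and every target excess risk $\epsilon$. It has three parts: i) an explicit index $\Gamma$ is a lower bound for all learners, ii) a learner built from Hilbert coresets needs only $\tilde O(\Gamma\log|\mathcal H|)$ labels, and iii) this learner runs in polynomial time, so it competes with the best algorithm designed for the dataset at hand. Earlier guarantees of this kind required $\epsilon$ to be at least a constant multiple of $\eta$. We also extend the characterization to VC classes with an arbitrary input distribution.

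## I. Introduction

An active learner sees a pool of inputs and chooses which labels to request. Its goal is to come within $\epsilon$ of the best risk in a hypothesis class $\mathcal H$. In the agnostic setting, the only assumption is that this best risk is at most $\eta$.

Douglas, Kumar and Prasanth [1] used Hilbert coresets [2] to bound the risk on a full sample. Their computation needs every label. They closed by proposing an agnostic active learner that alternates between a posterior, a pseudo-risk and a coreset, and they asked for its convergence and sample complexity. We address a strong form of their question: can such a procedure use nearly the smallest possible number of labels on *every* dataset?

One classical approach bounds the label complexity through the disagreement coefficient [3], [4]. Another takes the worst case over input distributions, where Hanneke [5] obtained the optimal leading term $d\eta^2/\epsilon^2$ for VC dimension $d$. Both kinds of bounds can be far from the truth for a particular input distribution.

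Much more is known without noise. There, greedy splitting is within a factor $O(\log|\mathcal H|)$ of optimal [6], and the splitting index describes the label complexity of each input distribution [7].

The closest earlier result is that of Price and Zhou [8]. They gave a polynomial-time agnostic learner that is within a factor $O(\log|\mathcal H|)$ of the optimum, with constant-factor changes in $\eta$ and $\epsilon$. They also showed that avoiding this factor is NP-hard in their model. Their theorem requires $\epsilon\ge C\eta$ for a constant $C$, so it approximates the best risk only up to a constant factor. It does not apply when the best classifier has 10% error and we want 10.1%. Our contributions are as follows:

- We define an index $\Gamma(\eta,\epsilon)$ of the class and the pool, and show that every learner needs $\Omega(\Gamma(\eta,\epsilon))$ labels (Theorem III.1).

- We give a learner that uses $\tilde O(\Gamma(C\eta,\epsilon/C)\log|\mathcal H|)$ labels, with **no relation assumed between $\epsilon$ and $\eta$** (Theorem III.2). To our knowledge, this is the first such characterization that covers $\epsilon\ll\eta$.

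- The learner runs in polynomial time and never computes $\Gamma$. It competes with learners that have unlimited computation and may output any classifier. Its own output is a stochastic classifier, as in [1], and need not belong to $\mathcal H$.

Several ingredients come from earlier work. The first stage of our learner adapts the multiplicative-weights search of [8], [9]. One term of $\Gamma$ is the two-hypothesis bound of [10], and the other is a noisy relative of the splitting index. Katz-Samuels et al. [11] used elimination with experimental design to obtain instance-dependent bounds for learners that output a member of $\mathcal H$. Comparing a family of alternatives with one reference model is also the basis of the decision-estimation coefficient [12]. The new step is the second stage. We show that whenever a coreset fails to make progress, its sampling weights and its pseudo-labels can be assembled into an instance that is hard for all learners.

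## II. Problem Formulation

The pool consists of points $x\in[N]$ with known weights $p_x>0$ that sum to one. We write $p(X)=\sum_{x\in X}p_x$. The class is $\mathcal H\subseteq\{0,1\}^N$, with $|\mathcal H|\ge2$. An unknown vector $y\in[0,1]^N$ describes the labels: each query at $x$ returns an independent Bernoulli$(y_x)$ label. A full sample with fixed labels is the case $y\in\{0,1\}^N$.

A stochastic classifier $f\in[0,1]^N$ predicts $1$ at $x$ with probability $f_x$. Put
$$R(f,y)=\sum_x p_x\big[f_x(1-y_x)+(1-f_x)y_x\big],\qquad d(f,f')=\sum_x p_x|f_x-f'_x|.$$
For binary $f$ we have $R(f,y)=d(f,y)$. Let $h^\star$ minimize $R(\cdot,y)$ over $\mathcal H$. We call $f$ *$\epsilon$-good* if $R(f,y)\le R(h^\star,y)+\epsilon$.

For $\eta\ge0$ and $\epsilon>0$, the *optimal label complexity* $m^\star(\eta,\epsilon)$ is the least $n$ for which some learner makes at most $n$ queries and returns an $\epsilon$-good classifier with probability at least $2/3$, for every $y$ with $R(h^\star,y)\le\eta$. This learner may be adaptive and randomized, and it knows $p,\mathcal H,\eta,\epsilon$.

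To *center at* $c\in\{0,1\}^N$ means to exchange the two labels at every point where $c_x=1$. This preserves risks and distances and turns $c$ into $0$. After centering, the *gain* of $f$ over $c$ is
$$g(f,y):=R(0,y)-R(f,y)=\sum_x p_xf_x(2y_x-1).\tag{1}$$

### A. Planted Families and the Index Γ

An *$(\eta,\epsilon,m)$-planted family* consists of a center $c\in\{0,1\}^N$ and, after centering at $c$, the following two objects:

- a background noise $u\in[0,\frac12]^N$;
- a random pair $(h,s)$ with finitely many values, where $h\in\mathcal H$ and $0\le s\le1-u$.

With $y=u+s$ and the convention $0/0=0$, we require
$$R(h,y)\le\eta\quad\text{and}\quad g(h,y)>\epsilon\qquad\text{always},\tag{2}$$
$$\mathbf E\,\frac{s_x^2}{u_x+s_x}\le\frac1m\qquad\text{for all }x,\tag{3}$$
$$10\,\mathbf E\,s_x\le\tfrac12-u_x\qquad\text{for all }x.\tag{4}$$
Condition (2) says that the signal $s$ makes some hypothesis better than the center. Condition (3) says that no query reveals much about the signal. Condition (4) says that guessing it does not pay.

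Let $\Gamma_1(\eta,\epsilon)$ be the supremum of the $m$ for which such a family exists, and set
$$\Gamma_2(\eta,\epsilon)=\max\Big\{\frac{d(h,h')^2}{\epsilon^2}:\ h,h'\in\mathcal H,\ 8\epsilon\le d(h,h')\le\eta\Big\},\qquad \Gamma=\max\{\Gamma_1,\Gamma_2\}.$$
Empty suprema are $0$. The index is nondecreasing in $\eta$ and nonincreasing in $\epsilon$.

### B. Hilbert Coresets without Labels

Suppose that we have centered, and that $\sum_xp_xy_x\le\eta_1$ for a known $\eta_1>0$. Fix $m\ge1$ and nonempty sets $W\subseteq V\subseteq\mathcal H$. Define
$$v_x=\frac{|\{h\in W:h_x=1\}|}{|V|},\qquad X=\{x:v_x>1/m\}.$$
We will estimate the overlaps
$$O_h(y)=\sum_{x\in X}p_xh_xy_x,$$
and we will make no queries outside $X$.

First we allocate the noise budget. Let $w_x=\min\{1,v_x/\tau\}$ on $X$ and $w_x=0$ elsewhere. If $p(X)\le\eta_1$, take $\tau=1/m$, so that $w=1$ on $X$. Otherwise choose $\tau$ so that $\sum_xp_xw_x=\eta_1$. For $x\in X$ put
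$$a_x=\frac1{mv_x},\qquad b_x=\sqrt{w_xa_x}.$$
Both numbers lie in $(0,1)$. Define
$$U_h=\sum_{x\in X}p_xh_x(a_x+b_x),\qquad U=\frac1{|V|}\sum_{h\in W}U_h=\sum_{x\in X}p_xv_x(a_x+b_x).\tag{5}$$

The coreset consists of $n$ independent points $x_1,\dots,x_n$ drawn from
$$q_x=p_xv_x(a_x+b_x)/U,\qquad x\in X.$$
With their labels $Y_i$, set
$$Z_{h,i}=\frac{p_{x_i}h_{x_i}Y_i}{nq_{x_i}},\qquad \hat O_h=\sum_iZ_{h,i},\qquad Q_h=\sum_iZ_{h,i}^2.\tag{6}$$
If $X$ is empty, we draw nothing and these quantities are $0$.

This is an importance-sampled Hilbert coreset for the function $h\mapsto O_h(y)$, in the $L^2$ norm of the uniform posterior on $W$. Its weights do not depend on $y$. Lemma B.2 controls its error for all admissible $y$.

We also need a rule for choosing $W$. Call $h\in W$ *heavy* if $U_h\ge U/2$ or $U\le\epsilon$. Start from $W=V$, remove the heavy hypotheses, recompute everything, and repeat until $W$ is empty. We denote by $\mathrm{PEEL}(V)$ a pair $(W,S)$ from this sequence whose heavy set $S$ is largest.

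## III. Label Complexity Bounds via Hilbert Coresets

**Theorem III.1.** *For all $p,\mathcal H,\eta,\epsilon$,*
$$m^\star(\eta,\epsilon)\ge10^{-5}\,\Gamma(\eta,\epsilon).$$
*This remains true if the success probability $2/3$ is lowered to $3/5$.*

The proof is in Appendix A. The matching learner has two stages. Both take a trial value $m$ and a confidence parameter $\zeta$, and both may abort if $m$ is too small. The first stage finds a classifier whose risk is $O(\eta)+\epsilon/4$.

---

**Algorithm 1 (LOCALIZE)**

**Given:** $p,\mathcal H,\eta,\epsilon,m,\zeta$.

1. Set $r=32\eta+\epsilon/20$ and $k=\lceil\log_2(|\mathcal H|/\zeta)\rceil$. Give each hypothesis weight $1$.
2. Repeat the following until $\lceil4m\ln(|\mathcal H|/\zeta)\rceil$ queries have been made, or $k$ centers have been recorded, or all weights are $0$.
   - Let $\nu$ be the normalized weights and $c$ their majority vote. Put $v_x=\nu\{h:h_x\ne c_x\}$ and $X=\{x:v_x>1/m\}$.
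   - If $\sum_{x\in X}p_xv_x>4\eta$, query a point drawn from $p$ conditioned on $X$. Halve the weight of each hypothesis that disagrees with the label.
   - Otherwise, if $\nu\{h:d(h,c)\le r\}\ge1/2$, record $c$ and set the weights in this ball to $0$.
   - Otherwise **abort**.
3. While two recorded centers are more than $4(\eta+r)$ apart, query $\lceil8\ln(k/\zeta)\rceil$ points drawn from $p$ conditioned on their disagreement set. Discard one of the two that errs on at least half of these labels.
4. **Return** any remaining center $\hat c$. If none was recorded, **abort**.

---

The second stage reduces the excess risk to $\epsilon$. Its parameters are
$$\eta_1=450\eta,\quad J=\lceil8\ln^2(em)\rceil,\quad T=\lceil16J\ln(|\mathcal H|/\zeta)\rceil,\quad L=\ln(T/\zeta),\quad n=\lceil50000\,LJm\rceil.$$

---

**Algorithm 2 (REFINE)**

**Given:** the inputs and the output $\hat c$ of Algorithm 1.

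1. If $220\eta\le\epsilon$, **return** $\hat c$.
2. Center at a hypothesis $c\in\mathcal H$ nearest to $\hat c$. Let $V=\{h\in\mathcal H:d(h,c)\le\eta_1\}$. If some $h\in V$ has $d(h,c)>\epsilon\sqrt m$, **abort**.
3. Repeat the following at most $T$ times.
   - *Coreset.* Let $(W,S)=\mathrm{PEEL}(V)$, and query the coreset (6) for $W$. With $\sigma=\max\{U,\epsilon\}$ and $\lambda=192L/\sigma$, put
   $$O_h^\pm=\hat O_h\pm(\lambda Q_h+L/\lambda).$$
   - *Pseudo-labels.* Writing $t_+=\max\{t,0\}$, form the polytope
   $$\mathcal C=\Big\{z\in[0,1]^N:\ \sum_xp_xz_x\le\eta_1,\ \ \frac1{|S|}\sum_{h\in S}\big(O_h^--O_h(z)\big)_+\le\frac1\lambda\Big\}.$$
   If it is empty, go to the next round.
   - *Pseudo-risk.* Compute $G=\max_{f\in[0,1]^N}\min_{z\in\mathcal C}g(f,z)$. Record $G$ and a maximizer $f$.
   - *Posterior.* Delete from $V$ every $h\in S$ for which $\bar g_h\le G+\epsilon$, where
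   $$\bar g_h=\sum_{x\notin X}p_xh_x-\sum_{x\in X}p_xh_x+2O_h^+.$$
   - If $V$ is empty, **return** the recorded $f$ with the largest $G$, undoing the centering.
4. **Abort**.

---

An *attempt* runs the two algorithms in turn. The complete learner makes attempts with $m=2^7,2^8,\dots$ and $\zeta=\delta/m$, until one of them returns a classifier.

**Theorem III.2.** *Let $\eta\ge0$, $\epsilon>0$, $0<\delta\le1/2$, and $\bar\Gamma=2+\Gamma(1350\eta,\epsilon/20)$. For every $y$ with $R(h^\star,y)\le\eta$, with probability at least $1-\delta$ the learner returns an $\epsilon$-good classifier after*
$$O\Big(\bar\Gamma\,\ln(2|\mathcal H|)\,\ln^8\frac{\bar\Gamma\ln(2|\mathcal H|)}{\delta}\Big)\tag{7}$$
*queries. The implied constant is absolute. In particular, (7) holds with $2+m^\star(1350\eta,\epsilon/20)$ in place of $\bar\Gamma$.*

*On the same event, the computation consists of arithmetic operations and linear programs whose number and size are polynomial in $N$, $|\mathcal H|$, $1/\epsilon$ and $\ln(1/\delta)$.*

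The full proof is in Appendix B. Its main point is that the numbers $a_x+b_x$ play two roles. As sampling weights, they make the confidence interval of a typical heavy hypothesis small compared with $U_h+\epsilon$. As a signal, they raise the gain of $h$ by a constant multiple of $U_h$ while satisfying (3). An adversary can therefore turn the learner's remaining uncertainty about $h$ into a real advantage that is hard to detect.

This is why the intervals need not have width $\epsilon$, which could cost far more labels than the optimum. It remains to find a background noise that no learner can exploit. The minimax theorem supplies one: the least favorable pseudo-labels in $\mathcal C$ can be truncated at $1/2$ at a total cost of exactly $G$, the gain that the learner has already secured.

## IV. Instantiation of Bounds

### A. Full Samples with Fixed Labels

Theorem III.2 applies as it stands to the fixed labels of [1]. A competitor that only has to handle fixed labels might do better, since it can memorize them. Let $m^\circ$ be defined like $m^\star$, with $y$ restricted to $\{0,1\}^N$. On large pools, memorization does not help.

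**Theorem IV.1.** *Let $p_{\max}=\max_xp_x$. If $3200\,\eta\,p_{\max}\le\epsilon^2$, then*
$$m^\circ(50\eta,\epsilon/2)\ge\min\Big\{10^{-5}\,\Gamma(\eta,\epsilon),\ \frac{\epsilon}{8p_{\max}}\Big\}.$$

The proof is in Appendix C. Consider a uniformly weighted sample of size $N\ge C\eta/\epsilon^2$, for a large absolute constant $C$. Our learner then competes, in the sense of Theorem III.2, with every fixed-label learner that reads fewer than $\epsilon N/C$ labels.

### B. VC Classes

Let $\mathcal H$ be a class of measurable classifiers with VC dimension $d\ge1$, on a space with a known input distribution. Define $m^\star$ as before. Each finite subclass partitions the space into cells on which its members are constant, and the cells of positive mass form a pool. Let $\Gamma$ be the supremum of the index over finite subclasses.

**Theorem IV.2.** *For $\eta,\epsilon\in(0,1)$,*
$$10^{-5}\,\Gamma(\eta,\epsilon)\ \le\ m^\star(\eta,\epsilon)\ \le\ d\,\big(2+\Gamma(2700\eta,\epsilon/40)\big)\,\mathrm{polylog}\frac{2d}{\eta\epsilon}.$$

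This is an agnostic counterpart of the characterization by the splitting index [7]. The proof is in Appendix C.

### C. The Logarithm of the Class Size

The factor $\ln|\mathcal H|$ between $\Gamma$ and $m^\star$ cannot be removed. Take $\mathcal H=\{0,1\}^N$, uniform weights and $\eta=0$. In a planted family we must have $u+s=h$. Then (3) gives $\Pr(h_x=1)\le4/m$, and (2) gives $\Gamma(0,\epsilon)\le4/\epsilon$.

Now let the labels be uniformly random. After at most $N/10$ queries, the error on the unqueried points is symmetrically distributed about a mean of at least $0.45$. Hence $m^\star(0,1/10)>N/10$.

## V. Conclusions

A procedure that alternates between a posterior, a Hilbert coreset and a pseudo-risk converges on every dataset and uses a nearly optimal number of labels. That number is described by the index $\Gamma$ at all noise levels and accuracies.

Several questions remain. Our constants and the exponent $8$ are not optimized, and we report no experiments. The running time is polynomial in $|\mathcal H|$, so classes such as neural networks would need a version that accesses $\mathcal H$ through an oracle. We have not treated learners that must output a member of $\mathcal H$. Finally, Theorem IV.1 leaves open the fixed-label optimum on small pools, where memorization matters. Active learning with deterministic labels is also raised as a question in [13].

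## Appendix

### A. Proof of Theorem III.1

Let $\rho(\alpha,\beta)=1-\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}$ be the squared Hellinger distance between two Bernoulli laws. Let $P_y$ be the law of a learner's transcript and output under $y$. The following is a standard type of change-of-measure bound; compare [12].

**Lemma A.1.** *Let $u$ be fixed and $y$ random, with $\mathbf E\rho(u_x,y_x)\le\kappa$ for all $x$. For a learner that makes at most $n$ queries, $\mathbf E\,\mathrm{TV}(P_u,P_y)\le3(n\kappa)^{1/3}$.*

*Proof.* We may assume $0<n\kappa<1$. Fix $y$ and $t\in(0,1)$. Charge $\rho(u_x,y_x)$ for a query at $x$, and halt the learner just before its total charge would exceed $t$.

With remaining budget $t'$, the two laws of the rest of the halted run have Hellinger affinity at least $1-t'$. This follows by backward induction, since $(1-\rho)(1-t'+\rho)\ge1-t'$ for $0\le\rho\le t'$. The halted runs therefore have total variation distance at most $\sqrt{2t}$.

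For any event $E$, splitting according to whether the run was halted gives
$$P_u(E)-P_y(E)\le\sqrt{2t}+P_u(\text{halted}).$$
Under $P_u$, the queries of the original learner do not depend on $y$. By Markov's inequality, the last term has mean at most $n\kappa/t$. Take $t=(n\kappa)^{2/3}$. ∎

Consider a learner with at most $n$ queries and success probability at least $3/5$.

*Planted families.* Take an $(\eta,\epsilon,m)$-planted family. Since $u_x\le1/2$,
$$\rho(u_x,u_x+s_x)\le\frac{s_x^2}{2(u_x+s_x)}+\frac{s_x^2}{2(1-u_x)}\le\frac32\,\frac{s_x^2}{u_x+s_x}.$$
So Lemma A.1 applies with $\kappa=3/(2m)$. For a fixed $f$,
$$g(f,u+s)=2\sum_xp_xf_xs_x-2\sum_xp_xf_x(\tfrac12-u_x).$$
By (4) and Markov's inequality, this is positive with probability at most $1/10$. When it is not positive, (2) shows that $f$ is not $\epsilon$-good for $u+s$.

Under $P_u$, the output is independent of $(h,s)$. Changing measure gives
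$$\tfrac35\le\tfrac1{10}+3\Big(\frac{3n}{2m}\Big)^{1/3},$$
so $n\ge m/324$.

*Two hypotheses.* Let $D=d(h,h')\in[8\epsilon,\eta]$ and $\beta=2\epsilon/D$. Define $y$ and $y'$ to equal the common value of $h$ and $h'$ where these agree. Elsewhere, let the label equal $h_x$ with probability $\frac12+\beta$ under $y$, and with probability $\frac12-\beta$ under $y'$.

Then $R(h,y)=R(h',y')=D/2-2\epsilon\le\eta$, while $R(f,y)+R(f,y')\ge D$ for every $f$. No classifier is $\epsilon$-good for both, so $\mathrm{TV}(P_y,P_{y'})\ge1/5$. Since $\rho(y_x,y'_x)\le4\beta^2$, Lemma A.1 gives $n\ge D^2/(54000\epsilon^2)$. ∎

### B. Proof of Theorem III.2

Write $\Gamma=\Gamma(1350\eta,\epsilon/20)$. We analyze one attempt, with $m\ge128$ and $\zeta\le1/8$. Call $m$ *large* if
$$m':=\frac m{4J}\ge6400\,(64+\Gamma).\tag{8}$$

**Lemma B.1.** *With probability at least $1-2\zeta$, Algorithm 1 either aborts or returns $\hat c$ with $R(\hat c,y)\le165\eta+\epsilon/4$. If $m$ is large, it never aborts in step 2, and on the same event it returns a center.*

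*Proof.* Suppose that it aborts in step 2. Center at the current $c$. We have $\sum_Xp_xv_x\le4\eta$, so Markov's inequality shows that the hypotheses with
$$d(h,c)>r\quad\text{and}\quad\sum_{x\in X}p_xh_x\le16\eta$$
have $\nu$-mass at least $1/4$.

Draw $h$ from $\nu$ conditioned on this set. Put $u=0$, and let $s_x=h_x$ outside $X$ and $s_x=0$ on $X$. Then $R(h,s)\le16\eta$ and $g(h,s)>r-32\eta=\epsilon/20$. Also $\mathbf Es_x\le4/m\le1/20$. This is a $(16\eta,\epsilon/20,m/4)$-planted family, so $m$ is not large.

Next, let $M=1/\nu(h^\star)$ while $h^\star$ has positive weight, and $M=0$ afterwards. Recording a center multiplies $M$ by at most $1/2$. A query at $x$ multiplies the total weight by at most $1-v_x/2$. Put $\bar v=\sum_Xp_xv_x/p(X)>1/m$. The hypothesis $h^\star$ disagrees with the queried label with probability at most $\eta/p(X)<\bar v/4$. A query therefore multiplies $M$, in expectation, by at most
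$$1-\bar v/2+\bar v/4\le e^{-1/(4m)}.$$

Thus $Me^{i/(4m)}2^j$, after $i$ queries and $j$ recorded centers, is a nonnegative supermartingale with initial value $|\mathcal H|$. If step 2 ends without aborting and $h^\star$ still has positive weight, this quantity is at least $|\mathcal H|/\zeta$. That has probability at most $\zeta$.

Outside this event, a run that reaches step 3 has recorded a center $c^\circ$ within $r$ of $h^\star$, so $R(c^\circ,y)\le\eta+r$. In any comparison in step 3, its error rate is below $1/4$. By Hoeffding's inequality, it is discarded with total probability at most $\zeta$. If it survives, the output is within $4(\eta+r)$ of it and has risk at most $5(\eta+r)=165\eta+\epsilon/4$. ∎

From now on, assume $R(\hat c,y)\le165\eta+\epsilon/4$. If $220\eta\le\epsilon$, then $\hat c$ is $\epsilon$-good. Otherwise $\eta>0$ and $R(\hat c,y)\le220\eta$. It follows that $d(c,\hat c)\le d(h^\star,\hat c)\le221\eta$ and $R(c,y)\le441\eta$. After centering,
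$$\sum_xp_xy_x\le\eta_1,\qquad\text{and initially }h^\star\in V.\tag{9}$$
Since $c\in\mathcal H$, the definition of $\Gamma_2$ gives $d(h,c)^2\le(64+\Gamma)\epsilon^2$ for all $h\in V$. For large $m$ this implies
$$d(h,c)\le\epsilon\sqrt{m'}/80,\tag{10}$$
so step 2 of Algorithm 2 does not abort.

In the next two lemmas we use the notation of Section II-B and write
$$B=\sum_{x\in X}p_xv_xb_x=\sum_{x\in X}p_x\sqrt{w_xv_x/m}.$$
Thus $U=p(X)/m+B$.

**Lemma B.2.** *If $z\in[0,1]^N$ and $\sum_xp_xz_x\le\eta_1$, then*
$$\sum_{x\in X}\frac{p_xz_x}{mb_x}\le B.\tag{11}$$
*Moreover,*
$$\mathbf E\hat O_h=O_h(y),\qquad 0\le Z_{h,i}\le\frac{mU}n,\qquad\frac1{|V|}\sum_{h\in W}\mathbf EQ_h\le\frac{mU^2}n.\tag{12}$$

*Proof.* On $X$ we have $1/(mb_x)=\sqrt{\max\{v_x,\tau\}/m}$. Wherever this exceeds $\sqrt{\tau/m}$, we have $w_x=1\ge z_x$. Hence
$$\sum_{x\in X}\frac{p_x(z_x-w_x)}{mb_x}\le\sqrt{\frac\tau m}\sum_{x\in X}p_x(z_x-w_x)\le0.$$
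The last inequality holds because either $w=1$ on $X$, or $w$ uses the whole budget $\eta_1$. Since $\sum_Xp_xw_x/(mb_x)=B$, this proves (11).

The first claim in (12) follows from (6). The second follows from $v_x(a_x+b_x)\ge1/m$. For the third, (9) and (11) give
$$\frac1{|V|}\sum_{h\in W}\mathbf EQ_h=\frac1n\sum_{x\in X}\frac{p_x^2v_xy_x}{q_x}=\frac Un\sum_{x\in X}\frac{p_xy_x}{a_x+b_x}\le\frac{mUB}n\le\frac{mU^2}n.\qquad∎$$

**Lemma B.3.** *If $d(h,c)\le\epsilon\sqrt m$ for all $h\in V$, then peeling takes at most $J$ steps. Hence $|S|\ge|V|/J$.*

*Proof.* Let $\ell=\ln(em)$, and define
$$\Psi(W)=B+\frac1m\sum_{x\in X}p_x\ln(emv_x),\qquad\Psi(\emptyset)=0.$$
Then $U\le\Psi\le\ell U$.

Consider a step with $U>\epsilon$, and use primes for the quantities after the heavy hypotheses are removed. We have $v'\le v$ and $X'\subseteq X$. For $x\in X$, the logarithmic term decreases by at least
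$$\frac{p_x}m\Big(1-\frac{v'_x}{v_x}\Big)=p_xa_x(v_x-v'_x).$$
For $x\in X'$ this follows from $\ln t\ge1-1/t$. For $x\notin X'$ it follows from $\ln(emv_x)\ge1$.

By the arithmetic-geometric mean inequality and (11) with $z=w'$,
$$B'\le\frac12\sum_{x\in X}p_x\Big(b_xv'_x+\frac{w'_x}{mb_x}\Big)\le B-\frac12\sum_{x\in X}p_xb_x(v_x-v'_x).$$
Every $h\in W'$ has $U_h<U/2$. Therefore
$$\Psi-\Psi'\ge\frac12\sum_{x\in X}p_x(a_x+b_x)(v_x-v'_x)=\frac12\Big(U-\frac1{|V|}\sum_{h\in W'}U_h\Big)\ge\frac U4\ge\frac{\Psi}{4\ell}.$$

Since $U_h\le2d(h,c)$, the initial potential is at most $2\ell\epsilon\sqrt m$. The potential exceeds $\epsilon$ whenever $U>\epsilon$. So the number of steps with $U>\epsilon$ is at most $1+4\ell\ln(2\ell\sqrt m)\le1+6\ell^2$. A step with $U\le\epsilon$ is the last one. Finally, the heavy sets partition $V$. ∎

**Lemma B.4.** *In each round, conditionally on the past, each of the events $O_{h^\star}(y)>O^+_{h^\star}$ and $y\notin\mathcal C$ has probability at most $e^{-L}$.*

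*Proof.* We use the usual exponential argument for empirical Bernstein bounds. By (12), $\lambda Z_{h,i}\le192Lm/n\le1/2$. For $|t|\le1/2$ we have $e^{t-t^2}\le1+t$. By independence, for either sign,
$$\mathbf E\exp\big(\pm\lambda(\hat O_h-O_h(y))-\lambda^2Q_h\big)\le1.$$
The minus sign and Markov's inequality give the first claim. The plus sign and $t_+\le e^t$ give
$$\mathbf E\big(O_h^--O_h(y)\big)_+\le e^{-L}/\lambda.$$
Average over $h\in S$, apply Markov's inequality, and use (9). ∎

*Correctness of the output.* With probability at least $1-2Te^{-L}=1-2\zeta$, neither event of Lemma B.4 occurs in any round. Then every recorded pair satisfies $g(f,y)\ge G$. Also $g(h^\star,y)\le\bar g_{h^\star}$ in every round, because $2y_x-1\le1$ outside $X$.

Suppose that the algorithm returns $f$. By (9), it deleted $h^\star$ in some round. With the value $G$ of that round,
$$g(h^\star,y)\le\bar g_{h^\star}\le G+\epsilon\le g(f,y)+\epsilon.$$
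So $f$ is $\epsilon$-good, whether or not $m$ is large.

The next lemma is the main step.

**Lemma B.5.** *If $m$ is large, each round deletes at least $|V|/(4J)\cdot$ hypotheses with conditional probability at least $1/4$.*

*Proof.* By Lemmas B.2–B.4 and Markov's inequality, with probability at least $1/2-e^{-L}\ge1/4$ we have
$$y\in\mathcal C\qquad\text{and}\qquad\frac1{|S|}\sum_{h\in S}Q_h\le\frac{2JmU^2}n.$$
Assume this. We show that at least $|S|/4$ hypotheses are deleted, which suffices by Lemma B.3.

*Step 1: the pseudo-labels.* By the minimax theorem and (1), some $z\in\mathcal C$ satisfies
$$G=\sum_xp_x(2z_x-1)_+.\tag{13}$$
For $h\in S$,
$$O_h^+-O_h(z)\le2\lambda Q_h+\frac{2L}\lambda+\big(O_h^--O_h(z)\big)_+.$$
The right side is nonnegative, and its average over $S$ is at most
$$\frac{4\lambda Jm\sigma^2}n+\frac{3L}\lambda\le\frac\sigma{64}+\frac\sigma{64}.$$
So at least half of the hypotheses in $S$ satisfy
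$$O_h^+-O_h(z)\le\sigma/16.\tag{14}$$

Suppose that fewer than $|S|/4$ hypotheses are deleted. Then the set $S'$ of undeleted members of $S$ that satisfy (14) has size at least $|S|/4\ge|V|/(4J)$. We will construct a planted family from $S'$.

*Step 2: the family.* Keep the center $c$, and let $\gamma=10/\sqrt{m'}$, which is at most $1/4$ by (8). Draw $h$ uniformly from $S'$, and set
$$u_x=\min\Big\{\max\Big\{z_x,\frac{w_x}4\Big\},\ \frac12-\gamma\Big\},\qquad s_x=\begin{cases}h_x(a_x+b_x)/4,&x\in X,\\ h_x(1-u_x),&x\notin X.\end{cases}$$
Then $0\le s\le1-u$, $\ u\ge w/4$, and $\Pr(h_x=1)\le4Jv_x$.

*Step 3: conditions (3) and (4).* For $x\notin X$, the ratio in (3) is at most $h_x$, so its mean is at most $4J/m=1/m'$. For $x\in X$, we have $(a_x+b_x)^2\le2a_x(a_x+w_x)$, and therefore
$$\frac{s_x^2}{u_x+s_x}\le h_x\frac{(a_x+b_x)^2}{4(w_x+a_x)}\le\frac{h_xa_x}2.$$
The mean is at most $2Jv_xa_x=2J/m$. Thus (3) holds with parameter $m'$.

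Since $u_x+s_x\le1$, it follows that $\mathbf Es_x\le(\mathbf Es_x^2)^{1/2}\le1/\sqrt{m'}=\gamma/10$. This gives (4).

*Step 4: condition (2).* The signal vanishes where $h_x=0$, so
$$R(h,u+s)\le d(h,c)+\sum_xp_xu_x\le\eta_1+\eta_1+\eta_1/4\le1350\eta.$$
Next, $2u_x\ge2z_x-(2z_x-1)_+-2\gamma$. By (5) and (13),
$$g(h,u+s)\ge\sum_{x\notin X}p_xh_x-\sum_{x\in X}p_xh_x+2O_h(z)-G-2\gamma\,d(h,c)+\frac{U_h}2.$$
By (10), $2\gamma\,d(h,c)\le\epsilon/4$. Together with (14), this gives
$$g(h,u+s)\ge(\bar g_h-G)-\frac\sigma8-\frac\epsilon4+\frac{U_h}2.$$
Because $h$ was not deleted, $\bar g_h-G>\epsilon$. Because $h$ is heavy, $\sigma\le2(U_h+\epsilon)$. Hence
$$g(h,u+s)>\epsilon-\frac{U_h+\epsilon}4-\frac\epsilon4+\frac{U_h}2\ge\frac\epsilon2.$$

We have built a $(1350\eta,\epsilon/2,m')$-planted family. Thus $m'\le\Gamma$, which contradicts (8). ∎

*Completion of the proof.* Let $m$ be large. By Lemma B.5, the expected size of $V$ after $T$ rounds is at most
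$$|\mathcal H|\Big(1-\frac1{16J}\Big)^T\le\zeta.$$
Combining the estimates, the following holds for each attempt except with probability $5\zeta$: any classifier it returns is $\epsilon$-good, and it does return one if $m$ is large. The failure probabilities sum to at most $\sum_{j\ge7}5\delta/2^j<\delta$.

The first large trial value is $m_0=O(\bar\Gamma\ln^2\bar\Gamma)$. Put $\Lambda=\ln(\bar\Gamma\ln(2|\mathcal H|)/\delta)$. For $m\le m_0$,
$$J=O(\Lambda^2),\qquad T=O\big(\Lambda^3\ln(2|\mathcal H|)\big),\qquad L=O(\Lambda),\qquad n=O(\Lambda^3m).$$
An attempt therefore makes $O(m\Lambda^6\ln(2|\mathcal H|))$ queries, including those of Algorithm 1. Summing over the powers of two up to $m_0$ gives (7). The version with $m^\star$ follows from Theorem III.1.

For the running time, passive empirical risk minimization gives $m^\star(1350\eta,\epsilon/20)=O(1+\epsilon^{-2}\ln|\mathcal H|)$, so $m_0$ is polynomially bounded. Finding $\tau$ means solving one piecewise linear equation in $1/\tau$. The set $\mathcal C$ has a linear description with one auxiliary variable for each $h\in S$, so $G$ and $f$ are obtained by linear programming duality. All other steps are explicit. ∎

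### C. Proofs of Theorems IV.1 and IV.2

*Proof of Theorem IV.1.* Take a fixed-label learner for $(50\eta,\epsilon/2)$ that makes $n\le\epsilon/(8p_{\max})$ queries. Given $y$ with $R(h^\star,y)\le\eta$, run it on independent labels $Y_x\sim\mathrm{Bernoulli}(y_x)$, querying each point at most once.

By Markov's inequality, $R(h^\star,Y)\le50\eta$ with probability at least $0.98$. So with probability at least $0.98\cdot\frac23$, the output satisfies $R(f,Y)\le R(h^\star,Y)+\epsilon/2$. Moreover,
$$R(f,y)-R(h^\star,y)=R(f,Y)-R(h^\star,Y)+2\sum_xp_x(f_x-h^\star_x)(Y_x-y_x).$$

The queried points contribute at most $2np_{\max}\le\epsilon/4$ to the last term. Given the transcript and the output, the contribution of the other points has mean zero and variance at most
$$4p_{\max}\sum_xp_xy_x(1-y_x)\le4p_{\max}\eta.$$
By Chebyshev's inequality, it exceeds $\epsilon/4$ with probability at most $0.02$. So $f$ is $\epsilon$-good for $y$ with probability greater than $3/5$, and Theorem III.1 applies. ∎

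*Proof of Theorem IV.2.* A learner for $\mathcal H$ gives a learner for the pool of any finite subclass: run it on label probabilities that are constant on cells, and average its output over each cell. The lower bound follows from Theorem III.1.

For the upper bound, let $\alpha=\min\{\eta,\epsilon/2\}$. By Haussler's packing bound [14], there is a subclass $\mathcal H'$ of size at most $e(d+1)(2e/\alpha)^d$ such that every member of $\mathcal H$ is within distance $\alpha$ of $\mathcal H'$. The best risk in $\mathcal H'$ exceeds that in $\mathcal H$ by at most $\alpha$.

To query a cell of $\mathcal H'$, query a fresh random point in it. This preserves the risk of every classifier that is constant on cells. Apply Theorem III.2 to $\mathcal H'$ with parameters $(2\eta,\epsilon/2)$ and $\delta=1/3$, and stop the learner if it exceeds (7). The index of $\mathcal H'$ is $O(\epsilon^{-2}\ln(2|\mathcal H'|))$, as in Appendix B, so the logarithmic factors have the stated form. ∎
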